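# Extremum Monte Carlo Filters: Short Proofs of Stability and Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives short, self-contained proofs of the two main theorems of Blasques, Koopman, and Moussa (2023) on extremum Monte Carlo filters. Stability over time follows from comparing the optimal filter with the constant zero, which removes the monotonicity argument of the original proof. Convergence of the linear filter to the Kalman filter at rate $\sqrt N$ follows from one orthogonality relation and Chebyshev's inequality, without a law of large numbers or a central limit theorem. Both theorems are obtained at full strength and with explicit bounds. The same calculation proves the remaining theorem of that paper, on growing windows of $m$ lags, and improves its estimation error from $m/\sqrt N$ to $\sqrt{m/N}$.

*Keywords:* Filter stability, Kalman filter, Least squares Monte Carlo, Partitioned regression, State space models.

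## 1 Introduction

A state space model (SSM) describes a series of observations $y_t$ through a series of latent states $x_t$,

$$y_t=m_t(x_t,\varepsilon_t^y),\qquad x_{t+1}=s_t(x_t,\varepsilon_t^x), \tag{1}$$

where $m_t$ and $s_t$ are known functions and $\varepsilon_t^x,\varepsilon_t^y$ are noise terms. Filtering is the problem of estimating $x_t$ from $y_{1:t}=\{y_1,\dots,y_t\}$. The recursions of Kalman (1960) solve it for linear Gaussian models, while most other models call for an approximation.

Blasques, Koopman, and Moussa (2023), henceforth BKM, approximate the filter by simulating $N$ paths from (1) and regressing the simulated states on the simulated observations, in the spirit of Longstaff and Schwartz (2001). The result is the *extremum Monte Carlo* (XMC) filter. Two theorems support the method. The first says that, for fixed $N$, its distance to an optimal filter stays bounded over time. Time-uniform guarantees take considerable work for particle filters (e.g., van Handel, 2009; Douc, Moulines, & Olsson, 2014). The second says that, in a linear Gaussian model, the linear XMC filter approaches the Kalman filter at rate $\sqrt N$.

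In this study, we simplify both proofs by removing their largest step. For stability, BKM show that the error of the optimal filter is non-increasing in time, and then bound it at $t=1$ by optimality. We observe that optimality gives the bound at every $t$, because an optimal filter cannot do worse than the constant zero. For convergence, BKM invoke the asymptotic normality of the vector of least squares coefficients. We choose coordinates in which the observed data lie on the first axis. Only one coefficient then matters, and its mean squared error can be calculated exactly.

The tools are classical. Comparison with zero is the standard way to bound a best approximation; see Andô and Amemiya (1965) for best predictors in $\mathcal L^p$. The formula for a single regression coefficient is due to Frisch and Waugh (1933). The exact risk of least squares with normal regressors goes back to Stein (1960) and Breiman and Freedman (1983), and is usually deduced from the mean of the inverse Wishart distribution (e.g., Rosset & Tibshirani, 2020). We derive it directly, by a rotation familiar from multivariate analysis (Anderson, 2003, Ch. 5; see also Leeb, 2009). Our contribution is to reduce the XMC theorems to these elementary steps.

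The proofs in BKM are the only ones of these theorems known to us. Statements and comparisons refer to the December 2023 discussion paper, whose theorem numbers we keep. We have not been able to consult the proofs in its later journal version.

Section 2 recalls the method, and Section 3 states the results. Section 4 compares the proofs and discusses their scope. Section 5 concludes. The proofs are in Appendix A, and Appendix B treats growing windows.

## 2 The extremum Monte Carlo method

### 2.1 The filtering algorithm

Let $Y_t$ be the *conditioning set* of observations available for estimating $x_t$, and let the *covariate set* $\widetilde Y_t\subseteq Y_t$ be the part used in the regression. For filtering with a window of size $W$,

$$Y_t=y_{1:t},\qquad \widetilde Y_t=y_{\max\{t-W+1,\,1\}:t}. \tag{2}$$

The elements of a state vector are estimated one at a time, so the target $x_t$ is taken to be a scalar.

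**Algorithm 1** (XMC filter of BKM). Fix a loss function $L$, a function space $\mathbb F_N$, and $c_{\rm val}\in(0,1)$.

1. **Simulate:** Draw $N$ independent paths from (1). Use $n=N-[c_{\rm val}N]$ of them for training, and reserve the others for choosing tuning parameters.
2. **Fit:** From the training data $D_t=(x_t^{(i)},\widetilde Y_t^{(i)})_{i=1}^n$, compute
$$\widehat f_t^N\in\arg\min_{f\in\mathbb F_N}\sum_{i=1}^nL\big(x_t^{(i)}-f(\widetilde Y_t^{(i)})\big).$$
3. **Predict:** Insert the actual observations to obtain $\widehat x_t^N=\widehat f_t^N(\widetilde Y_t)$.

### 2.2 Conventions

We spell out two conventions that are implicit in the original proofs. First, the Monte Carlo draws are independent of the actual data. Second, in the stability theorem the tuning parameters are fixed along with $N$ and $W$, and the same fitting rule is applied to every full window. Thus

$$\widehat x_t^N=\Phi(D_t,\widetilde Y_t),\qquad t\ge W, \tag{3}$$

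for one measurable map $\Phi$. For a randomized regression method, the seed is included in $D_t$.

We use (3) only to conclude that the $\widehat x_t^N$, $t\geq W$, are identically distributed, a step that the proof of BKM also takes. Tuning parameters chosen from the draws are discussed in Section 4.2.

## 3 Stability and convergence

The XMC filter is measured against the following benchmark, in which the expectation refers to the process that generates the actual data.

**Definition 1** (Optimal filter). An *optimal filter* is a sequence $x_t^*=f_t^*(Y_t)$ with

$$f_t^*(Y_t)\in\arg\min_{c\in\mathbb R}\mathbb E[L(x_t-c)\mid Y_t] \tag{4}$$

for every $t$ and every *realizable* path, that is, every path of observations with positive density.

We write $\|\cdot\|_p=(\mathbb E|\cdot|^p)^{1/p}$, averaging over both the draws and the actual data.

**Theorem 1** (Filter stability). *Let the actual process $\{(x_t,y_t)\}_{t\in\mathbb N}$ and the simulated process be strictly stationary, possibly with different laws. Let $L(u)=|u|^p$ with $p\ge1$ and $\|x_1\|_p<\infty$, and let $\{x_t^*\}$ be a measurable optimal filter. Fix $N,W\in\mathbb N$, and let the XMC filter based on (2) satisfy $\|\widehat x_t^N\|_p<\infty$ for $t\le W$. Then*

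$$\sup_{t\in\mathbb N}\|x_t^*-\widehat x_t^N\|_p\le2\|x_1\|_p+\max_{t\le W}\|\widehat x_t^N\|_p<\infty. \tag{5}$$

*Proof.* See Appendix A.1. □

The proof never compares optimal filters at different times. It therefore applies to arbitrary conditioning sets, whereas the original argument needs them to grow with $t$.

We next let $N$ diverge. The length $T$ of the series and the observed path $y_{1:T}$ are now fixed, so probabilities refer to the draws alone. The conditioning sets $Y_t\subseteq y_{1:T}$ are arbitrary, and stationarity is not required. The covariate sets, written $\widetilde Y_t^N$, may depend on the draws in any way that meets the following condition of BKM.

**Assumption 1** (Convergence of covariate sets). *For each $t\le T$, $P(\widetilde Y_t^N=Y_t)\to1$ as $N\to\infty$.*

**Example** (Linear Gaussian model and linear XMC filter). Consider the model

$$\begin{aligned}y_t&=H_tx_t+\varepsilon_t^y,&\varepsilon_t^y&\sim\mathrm N(0,R_t),\\ x_{t+1}&=F_tx_t+G_t\varepsilon_t^x,&\varepsilon_t^x&\sim\mathrm N(0,Q_t),\end{aligned} \tag{6}$$

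where the state may be a vector, and $x_1\sim\mathrm N(0,\Sigma_1)$ and all noise terms are independent. Under squared error loss, the optimal filter is the Kalman filter $x_t^*=\mathbb E[x_t|Y_t]$, a linear function of $Y_t$. The *linear XMC filter* takes $\mathbb F_N$ to be the linear functions of the covariates, without intercept, so that the fitting step is ordinary least squares.

**Theorem 2** (Convergence to Kalman filter). *Suppose that Assumption 1 holds, and that:*

*A2.1 The model is (6) with $\Sigma_1$ finite, and the observations in $y_{1:T}$ are linearly independent, so their joint variance matrix is non-singular.*

*A2.2 The loss is $L(u)=u^2$.*

*A2.3 The linear XMC filter is used.*

*Then, for every realizable path $y_{1:T}$,*

$$\max_{t\le T}\sqrt N\,|x_t^*-\widehat x_t^N|=O_P(1).$$

*Proof.* See Appendix A.2. □

The proof gives a tail bound for finite $N$, stated in (9). It rests on the classical identity below, which we prove from first principles.

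**Lemma A** (Exact regression error). *Let $(x,z)\in\mathbb R\times\mathbb R^d$ be jointly normal with mean zero, and let $S=\mathrm{Var}[z]$ be non-singular. Put $\beta=S^{-1}\mathbb E[zx]$ and $\sigma^2=\mathbb E(x-\beta'z)^2$. Let $\widehat\beta$ be the least squares coefficient from $n\ge d+2$ independent copies of $(x,z)$. Then $\mathbb E[x|z]=\beta'z$, and for every $a\in\mathbb R^d$,*

$$\mathbb E\big(\widehat\beta'a-\beta'a\big)^2=\frac{\sigma^2\,a'S^{-1}a}{n-d-1}. \tag{7}$$

*Proof.* See Appendix A.3. □

## 4 Proof properties: comparison and discussion

### 4.1 Comparison with the original proofs

Table 1 lists the steps that have been replaced. Three ideas are retained from BKM: the identical distribution of the XMC estimates on full windows, the linearity of normal conditional means, and the split into truncation and estimation error for growing windows. None of their lemmas is used.

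*Table 1: Steps of the original proofs and their replacements. Theorem 3 is stated in Appendix B.*

| Result | Step in BKM | Replacement |
|---|---|---|
| Theorem 1 | Monotonicity of the optimal error, shown by contradiction with an auxiliary process of shifted predictors | Setting $c=0$ in (4) |
| Theorem 2 | Checking and citing Proposition 2.1 of Hayashi (2000), which rests on a law of large numbers, a multivariate central limit theorem, and Slutsky's theorem | One orthogonality relation and one scalar integral |
| Theorem 2 | A separate lemma on the error from regularized covariate sets | One term in a union bound |
| Theorem 3(a) | A cited stability result, an infinite moving average, and a bound on a double series | Iterating a scalar contraction $m$ times |
| Theorem 3(b) | A variance bound for each of a growing number of coefficients | Averaging (7) over $a$ |

### 4.2 Steady state filtering and data-driven tuning

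The steady state filter of BKM re-uses the function fitted at some time $t_{\rm ss}\ge W$. This replaces $D_t$ in (3) by $D_{\min\{t,t_{\rm ss}\}}$, which has the same law, so (5) still holds.

Now suppose that a filter is selected, in any measurable way, from finitely many candidates that each satisfy (5). Its absolute error is at most the sum of their absolute errors, so it is stable too. This covers a data-driven choice of $t_{\rm ss}$ or of the tuning parameters from a finite set.

It is not enough to impose the moment condition on the selected filter alone, which is why Theorem 1 must be read as in Section 2.2. To see this, let all $x_t,y_t$ be independent standard normals, and take $p=2$, $W=1$, $N=4$, and $n=1$. The fitted slope $b_t=x_t^{(1)}/y_t^{(1)}$ is Cauchy. Use the validation states and observations $X,Y\in\mathbb R^3$ at time 1 to choose between the linear fit and the zero function. Then

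$$\widehat x_t^N=1_E\,b_ty_t,\qquad E=\{|X-b_1Y|<|X|\}.$$

On $E$ we have $|b_1|\le2|X|/|Y|$, so $\|\widehat x_1^N\|_2^2\le4\,\mathbb E|X|^2\,\mathbb E|Y|^{-2}=12$. But $E$ has positive probability and is independent of $(b_2,y_2)$. Hence $\|\widehat x_2^N\|_2=\infty$, while $x_2^*=0$.

### 4.3 The number of draws

If the actual data follow (6) and the full conditioning set is used, averaging (7) over the data gives a mean squared Monte Carlo error of $\sigma^2d/(n-d-1)$. Here $\sigma^2$ is the error variance of the Kalman filter itself.

The Nile illustration of BKM has 100 observations and $N=5\cdot10^4$. With $c_{\rm val}=0.1$ and all 100 observations as covariates, the root mean squared Monte Carlo error at the last time point is $\sigma\sqrt{100/44899}\approx0.047\,\sigma$, whatever the variances in the model.

## 5 Conclusion

This paper has shown that the stability and convergence theorems for XMC filters follow from elementary arguments. Stability holds because an optimal filter does at least as well as zero, and the XMC estimate has the same law on every full window. Convergence of the linear filter holds because its error, in suitable coordinates, is that of a single regression coefficient. Both arguments give explicit constants, and the second also gives a better rate for growing windows.

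## References

Anderson, T. W. (2003). *An introduction to multivariate statistical analysis* (3rd ed.). Wiley.

Andô, T., & Amemiya, I. (1965). Almost everywhere convergence of prediction sequence in $L_p$ ($1<p<\infty$). *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, *4*, 113–120.

Blasques, F., Koopman, S. J., & Moussa, K. (2023). *Extremum Monte Carlo filters: Real-time signal extraction via simulation and regression*. Tinbergen Institute Discussion Paper TI 2023-016/III, December revision. Journal version: Extremum Monte Carlo filters: Signal extraction via simulation and regression, *Journal of Business and Economic Statistics*.

Breiman, L., & Freedman, D. (1983). How many variables should be entered in a regression equation? *Journal of the American Statistical Association*, *78*(381), 131–136.

Douc, R., Moulines, E., & Olsson, J. (2014). Long-term stability of sequential Monte Carlo methods under verifiable conditions. *The Annals of Applied Probability*, *24*(5), 1767–1802.

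Frisch, R., & Waugh, F. V. (1933). Partial time regressions as compared with individual trends. *Econometrica*, *1*(4), 387–401.

Hayashi, F. (2000). *Econometrics*. Princeton University Press.

Kalman, R. E. (1960). A new approach to linear filtering and prediction problems. *Journal of Basic Engineering*, *82*, 35–45.

Leeb, H. (2009). Conditional predictive inference post model selection. *The Annals of Statistics*, *37*. arXiv:0908.3615.

Longstaff, F. A., & Schwartz, E. S. (2001). Valuing American options by simulation: A simple least-squares approach. *The Review of Financial Studies*, *14*(1), 113–147.

Rosset, S., & Tibshirani, R. J. (2020). From Fixed-X to Random-X regression: Bias-variance decompositions, covariance penalties, and prediction error estimation. *Journal of the American Statistical Association*, *115*. arXiv:1704.08160.

Tsiamis, A., & Pappas, G. J. (2019). *Finite sample analysis of stochastic system identification*. arXiv:1903.09122.

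van Handel, R. (2009). Uniform time average consistency of Monte Carlo particle filters. *Stochastic Processes and their Applications*, *119*. arXiv:0812.0350.

## Appendix A Proofs

### A.1 Proof of Theorem 1

Since $c=0$ is a candidate in (4), we have $\mathbb E[|x_t-x_t^*|^p\mid Y_t]\le\mathbb E[|x_t|^p\mid Y_t]$ almost surely. Taking expectations gives $\|x_t-x_t^*\|_p\le\|x_t\|_p$, and therefore

$$\|x_t^*\|_p\le2\|x_t\|_p=2\|x_1\|_p. \tag{8}$$

For $t\ge W$, the two arguments of $\Phi$ in (3) are independent, and by stationarity their laws do not depend on $t$. Hence $\|\widehat x_t^N\|_p=\|\widehat x_W^N\|_p$. Together with (8) and the triangle inequality, this gives (5). □

### A.2 Proof of Theorem 2

Stack the variables in $Y_t$ into a vector of dimension $d_t$, with variance $S_t$ and observed value $a_t$. We may assume $d_t\ge1$, since otherwise both filters are zero. By A2.1, Lemma A applies to $x_t$ and this vector once $n\ge\max_td_t+2$. Denote the resulting quantities by $\beta_t$, $\widehat\beta_t$, and $\sigma_t^2$.

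By A2.2, $x_t^*=\beta_t'a_t$. By A2.3, $\widehat x_t^N=\widehat\beta_t'a_t$ on the event $\{\widetilde Y_t^N=Y_t\}$. For $M>0$, the union bound, Chebyshev's inequality, and (7) give

$$P\Big(\max_{t\le T}\sqrt N|x_t^*-\widehat x_t^N|>M\Big)\le\sum_{t=1}^TP(\widetilde Y_t^N\ne Y_t)+\frac1{M^2}\sum_{t=1}^T\frac{N\,\sigma_t^2\,a_t'S_t^{-1}a_t}{n-d_t-1}. \tag{9}$$

As $N\to\infty$, the first sum vanishes by Assumption 1, and the second has a finite limit because $n/N\to1-c_{\rm val}>0$. Letting $M\to\infty$ proves the claim. □

### A.3 Proof of Lemma A

The error $v=x-\beta'z$ is uncorrelated with $z$, and so independent of $z$ by joint normality. This gives $\mathbb E[x|z]=\beta'z$.

Applying the same invertible linear map to $z$ and $a$ changes neither side of (7). Applying $S^{-1/2}$ and then an orthogonal map, we may assume that

$$S=I_d,\qquad a=(r,0,\dots,0)'.$$

With $\delta=\widehat\beta-\beta$, it then suffices to show that $\mathbb E\,\delta_1^2=\sigma^2/(n-d-1)$.

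The columns $Z_1,\dots,Z_d\sim\mathrm N(0,I_n)$ of the design matrix and the vector of errors $V\sim\mathrm N(0,\sigma^2I_n)$ are independent. The columns are almost surely linearly independent. Let $U$ be $Z_1$ minus its orthogonal projection onto the span of $Z_2,\dots,Z_d$. Then $U'Z_1=|U|^2$, and $U'Z_j=0$ for $j\ge2$.

The least squares residual $V-\sum_j\delta_jZ_j$ is orthogonal to every column, and hence to $U$. This says that

$$\delta_1=U'V/|U|^2.$$

As $V$ is independent of $U$, it follows that $\mathbb E\,\delta_1^2=\sigma^2\,\mathbb E|U|^{-2}$.

Given $Z_2,\dots,Z_d$, the vector $U$ is standard normal on a subspace of dimension $k=n-d+1\ge3$. Polar coordinates and one integration by parts yield

$$\mathbb E|U|^{-2}=\frac{\int_0^\infty\rho^{k-3}e^{-\rho^2/2}\,d\rho}{\int_0^\infty\rho^{k-1}e^{-\rho^2/2}\,d\rho}=\frac1{k-2}=\frac1{n-d-1}.\qquad\square$$

## Appendix B Simultaneous convergence analysis

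This appendix treats the third theorem of BKM, in which the window grows with $N$. Let the model (6) be time-invariant, with a scalar state and $|F|<1$. Let it be initialized in the infinite past with finite variance, so that it is stationary. Under squared error loss, put

$$Y_t=\{y_j:j\le t\},\qquad x_t^*=\mathbb E[x_t|Y_t],\qquad x_{t,m}^*=\mathbb E[x_t|y_{t-m:t}].$$

The sequence $\{x_t^*\}$ is the *asymptotic Kalman filter*. Its coefficients are expressed through $\bar\Sigma=\mathrm{Var}[x_t|Y_{t-1}]$ and $\Omega=H\bar\Sigma H'+R$, where $\Omega$ is invertible as presupposed in BKM:

$$C_y=\bar\Sigma H'\Omega^{-1},\qquad C_x=1-C_yH,\qquad K=FC_y,\qquad A=F-KH=FC_x.$$

**Theorem 3** (Convergence to asymptotic Kalman filter). *In this setting, the following statements hold.*

*(a) We have $|A|<1$, and for all $t$ and $m\ge0$,*

$$\|x_t^*-x_{t,m}^*\|_2\le v_m:=|C_x|\frac{|A|^m}{1-|A|}\|Ky_1\|_2.$$

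*(b) Let the linear XMC filter use the covariates $y_{t-m:t}$, of total dimension $d=(m+1)\dim y_t$. For $n\ge d+2$ and $1\le p\le2$,*

$$\sup_t\|x_t^*-\widehat x_t^N\|_p\le v_m+\|x_1\|_2\sqrt{\frac d{n-d-1}}.$$

*In particular, the error is $O(v_m+\sqrt{m/N})$, and tends to zero, as $m,N\to\infty$ with $m/N\to0$.*

*Proof of Part (a).* Let $\mu_t=\mathbb E[x_t|Y_{t-1}]$. The innovation $y_t-H\mu_t$ is independent of $Y_{t-1}$, has variance $\Omega$, and has covariance $\bar\Sigma H'$ with $x_t$. Projecting $x_t-\mu_t$ on it gives the usual update,

$$x_t^*=C_x\mu_t+C_yy_t,\qquad\mu_{t+1}=Fx_t^*=A\mu_t+Ky_t, \tag{10}$$

with $\mathrm{Var}[x_t|Y_t]=C_x\bar\Sigma$. This variance lies in $[0,\bar\Sigma]$, and $C_x=1$ if $\bar\Sigma=0$. Thus $0\le C_x\le1$, so $|A|\le|F|<1$.

The norm $\|\mu_t\|_2$ is finite and constant in $t$. The triangle inequality in (10) therefore gives $\|\mu_t\|_2\le\|Ky_1\|_2/(1-|A|)$.

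Iterating (10) $m$ times shows that $x_t^*-C_xA^m\mu_{t-m}$ is a function of $y_{t-m:t}$. Among such functions, $x_{t,m}^*=\mathbb E[x_t^*|y_{t-m:t}]$ is closest to $x_t^*$ in $\mathcal L^2$. Hence

$$\|x_t^*-x_{t,m}^*\|_2\le\|C_xA^m\mu_{t-m}\|_2\le v_m.\qquad\square$$

*Proof of Part (b).* The variance $S$ of the stacked window is non-singular, because each observation has conditional variance at least $\Omega$ given the earlier ones in the window. The actual window $a$ is independent of the draws, so we may condition on it and apply Lemma A. Since $\mathbb E[a'S^{-1}a]=d$ and $\sigma^2\le\|x_1\|_2^2$,

$$\|x_{t,m}^*-\widehat x_t^N\|_2^2=\frac{\sigma^2d}{n-d-1}\le\frac{\|x_1\|_2^2\,d}{n-d-1}.$$

The claim follows from Part (a), the triangle inequality, and $\|\cdot\|_p\le\|\cdot\|_2$. □

**Remark 1.** BKM assume $m/\sqrt N\to0$ and obtain the rate $\min\{\sqrt N/m,\,v_m^{-1}\}$, that is, an error of $O(v_m+m/\sqrt N)$. Their statement follows from Part (b), because $\sqrt{m/N}\le m/\sqrt N$. If $m$ is a sufficiently large multiple of $\log N$, a choice familiar from system identification (e.g., Tsiamis & Pappas, 2019), the error bound improves from $O(\log N/\sqrt N)$ to $O(\sqrt{\log N/N})$.
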